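# Local PAC-Bayes Chernoff bounds: From second moments, to general tail behaviors, to matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes Chernoff analogue of Rodríguez-Gálvez, Thobaben, and Skoglund charges a posterior for its relative entropy to the whole prior, including hypotheses that fit the data much worse. We determine how much of this charge can be removed for non-negative losses, whose variance may be infinite. Firstly, we show that the prior can be conditioned on the hypotheses within any margin of the selected empirical risk, at a logarithmic cost. Secondly, for every tail envelope and every growth curve of the prior mass in this margin, we identify the best possible bound. Our upper and lower bounds agree up to logarithmic terms and a factor that tends to one when the relative entropy is $o(n)$. The answer is governed by the Poisson laws below the envelope, and the formula suggested by the envelope's convex conjugate can fail at leading order. Finally, we show that Gibbs posteriors are no longer optimal, and that the improvement is impossible for signed subexponential losses.

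## 1. Introduction

A learning algorithm receives a training set $S=(Z_1,\dots,Z_n)$ of i.i.d. samples and returns a hypothesis $W\in\mathcal W$ drawn from a *posterior* $\mathbb P_W^S$. A measurable loss $\ell$ defines the population risk $\mathscr R(w):=\mathbb E\,\ell(w,Z)$, which we assume finite, and the empirical risk $\widehat{\mathscr R}(w,S):=\frac1n\sum_i\ell(w,Z_i)$. Their difference is the generalization error $\mathrm{gen}(w,S):=\mathscr R(w)-\widehat{\mathscr R}(w,S)$. We write $\mathbb E^S$ for the average over the posterior and $\mathbb Q_W$ for a *prior* fixed before the data are seen.

Rodríguez-Gálvez et al. (2024a) study losses whose cumulant generating function (CGF) satisfies
$$\Lambda_w(\lambda):=\log\mathbb E\,e^{\lambda(\mathscr R(w)-\ell(w,Z))}\le\psi(\lambda)\quad\text{for all }w\text{ and all }\lambda\in[0,b).$$
Here and below, $\psi$ is convex and continuously differentiable, with $\psi(0)=\psi'(0)=0$. Their Theorem 12 states that, with probability at least $1-\beta$, all posteriors with $\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W)\le n$ obey
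$$\mathbb E^S\mathrm{gen}(W,S)\le\psi_*^{-1}\bigg(\frac{\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W)+\log\frac{en}{\beta}}{n}\bigg),\tag{1}$$
where $\psi_*$ is the convex conjugate of $\psi$ and $\psi_*^{-1}(x)=\inf_{0<\lambda<b}(x+\psi(\lambda))/\lambda$. Their Theorem 13 is a counterpart for losses with a bounded second moment. Later, Casado et al. (2024) replaced $\psi$ by the posterior average of the true CGFs. Hellström and Guedj (2024) showed that the convex conjugate is essentially the best comparator in the generic PAC-Bayes theorem.

The risk certificate (1) is minimized by a Gibbs posterior with a data-dependent temperature. The temperature and the resulting certificate are both determined by the distribution function
$$V_S(q):=\mathbb Q_W\big[\{w:\widehat{\mathscr R}(w,S)\le q\}\big]$$
(see Picard-Weibel et al., 2025). We ask how much more this function can certify. For a margin $y\ge0$, define the pointwise and the averaged *local dependency*
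$$\imath(w,y):=\log\frac{d\mathbb P_W^S}{d\mathbb Q_W}(w)+\frac n{n+1}\log V_S\big(\widehat{\mathscr R}(w,S)+y\big),\qquad \mathrm D_{\rm loc}(y):=\mathbb E^S\imath(W,y).$$
Apart from the factor $n/(n+1)$, this compares the posterior with the prior conditioned on the hypotheses that are at most $y$ worse than $w$ on the data. For a point mass and a uniform prior, it is essentially the logarithm of their number. The function $\mathrm D_{\rm loc}$ is non-decreasing and never exceeds $\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W)$.

> **Contribution 1.** In Section 2, we prove that for every non-negative loss the local dependency controls the *increments* of a Cramér transform of the loss, at all margins simultaneously (Theorem 1). Under a second moment assumption, this localizes the parametric Chernoff bound without changing its leading constants (Corollary 3).

A tail assumption bounds the Cramér transform but does not order its increments. One therefore cannot simply substitute $\psi_*$ into this result.

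> **Contribution 2.** In Section 3, we find the correct substitute, an explicit functional $G_\psi$ of the curve $y\mapsto\imath(W,y)/n$ (Theorem 6). We prove a lower bound for every $\psi$ and every curve bounded by $c<1/8$ (Theorem 7). The two bounds differ by the factor $1-2c^{1/3}$ and by $O(\log(n/\beta))$ in the dependency. For moments of order between one and two, substituting $\psi_*$ gives a false bound (Proposition 9).

The class covered by (1) also contains losses that are unbounded below.

> **Contribution 3.** In Section 4, we construct signed subexponential losses for which the generalization error tends to a positive constant, although the local dependency is logarithmic at every smaller margin (Proposition 12).

## 2. Local PAC-Bayes bounds for non-negative losses

We first recall earlier ways of discounting poor hypotheses (Section 2.1), and then prove the local inequality (Section 2.2).

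### 2.1 A review of localized bounds

For the 0–1 loss, the shell bound of Langford and McAllester (2004) counts the hypotheses whose empirical risk is near a candidate value of the population risk. In our terms it uses one margin, equal to the generalization error under test. The zoom correction of Zrnic and Fithian (2024) allows general tails on a finite class. Under unknown dependence, its protection against optimism pays in full for every competitor within four times the certified error.

Catoni (2007) localizes by comparing the posterior with a Gibbs distribution, and Alquier (2008) extends this approach to unbounded losses. Maurer (2025) uses $V_S$ to bound the density of a Gibbs posterior with respect to the whole prior.

The inequality below also uses margins *smaller* than the generalization error. Proposition 11 shows that these can certify a hypothesis that every Gibbs posterior misses.

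### 2.2 From the Cramér transform to its increments

Let $\varphi(x):=e^{-x}-1+x$. For a non-negative loss, define the *raw CGF* and its conjugate by
$$\Gamma_w(\lambda):=\mathbb E\,\varphi(\lambda\ell(w,Z)),\qquad\Gamma_w^*(x):=\sup_{\lambda\ge0}\{\lambda x-\Gamma_w(\lambda)\}.$$
With $m:=-\log\mathbb Ee^{-\lambda\ell(w,Z)}\in[0,\lambda\mathscr R(w)]$, we have $\Gamma_w(\lambda)=\Lambda_w(\lambda)+\varphi(m)$. Hence
$$\Lambda_w(\lambda)\le\Gamma_w(\lambda)\le\Lambda_w(\lambda)+\tfrac12\lambda^2\mathscr R(w)^2.\tag{2}$$
Thus $\Gamma_w$ relates to $\Lambda_w$ as the raw second moment relates to the variance.

The function $\Gamma_w^*$ is convex and continuous on $(-\infty,\mathscr R(w)]$ and vanishes on $(-\infty,0]$. On $[0,\mathscr R(w))$, its derivative is the inverse function of $\Gamma_w'(\lambda)=\mathbb E[\ell(1-e^{-\lambda\ell})]$. We denote its increments by
$$\Delta(w,y):=\Gamma_w^*\big(\mathrm{gen}(w,S)\big)-\Gamma_w^*\big(\mathrm{gen}(w,S)-y\big).$$

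**Theorem 1 (Local Chernoff inequality).** *Let $\ell\ge0$, $\beta\in(0,1)$, and $\zeta(n):=e^3(n+1)^6$.*

*(i) With probability at least $1-\beta$ over $S$, for all posteriors of finite relative entropy and all $y\ge0$,*
$$\mathbb E^S\Delta(W,y)\le\frac{\mathrm D_{\rm loc}(y)+\log\frac{\zeta(n)}\beta}{n}.$$

*(ii) For any fixed algorithm with $\mathbb P_W^S\ll\mathbb Q_W$, with probability at least $1-\beta$ over $(S,W)$, for all $y\ge0$,*
$$\Delta(W,y)\le\frac{\imath(W,y)+\log\frac{\zeta(n)}\beta}{n}.$$

The proof rests on the fact that adding a sample cannot decrease the total loss of any hypothesis. To use this, we let the sample size vary. For a finite collection $s$ of any size, put $\widehat{\mathscr R}(w,s):=\frac1n\sum_{z\in s}\ell(w,z)$, always dividing by $n$, and define $V_s$ accordingly.

Let $\Pi$ consist of a Poisson$(n)$ number of i.i.d. samples, and let $Z$ be one more independent sample. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for measurable $F\ge0$,
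$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=n\,\mathbb EF(Z,\Pi+Z).$$

For a fixed $w$, which we omit from the notation, set
$$\Phi(t):=\mathbb E[1-e^{-t\ell(Z)}],\qquad f_t(s):=e^{n\Phi(t)-nt\widehat{\mathscr R}(s)},\qquad I(q):=\sup_{t\ge0}\{\Phi(t)-tq\}=\Gamma^*(\mathscr R-q).$$
Then $0\le\Phi<1$. On $[0,\infty)$, the function $I$ is continuous and non-increasing, takes values in $[0,1]$, and vanishes at $\mathscr R$.

**Lemma 2.** *Let $G$ be a measurable $[0,\infty]$-valued function of $s$ that does not decrease when a sample is added. Let $q\ge0$ and $H(s):=G(s)\mathbb 1\{\widehat{\mathscr R}(s)\le q\}$, with $\infty\cdot0=0$. Then, for all $u\ge0$,*
$$\mathbb E[f_u(\Pi)H(\Pi)]\le(n+1)^2e^{nI(q)}\,\mathbb EH(\Pi).$$

**Proof.** By monotone convergence, we may assume that $G$ is bounded. By dominated convergence, $m(t):=\mathbb E[f_t(\Pi)H(\Pi)]$ is continuous on $[0,\infty)$ and continuously differentiable for $t>0$, with
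$$m'(t)=\mathbb E\big[\big(n\Phi'(t)-n\widehat{\mathscr R}(\Pi)\big)f_t(\Pi)H(\Pi)\big].$$
In the first term, use $\Phi'(t)=\mathbb E[\ell(Z)e^{-t\ell(Z)}]$ and $e^{-t\ell(Z)}f_t(\Pi)=f_t(\Pi+Z)$. In the second, use the Mecke equation. This gives
$$m'(t)=n\,\mathbb E\big[\ell(Z)f_t(\Pi+Z)\big(H(\Pi)-H(\Pi+Z)\big)\big].$$

Let $X:=n\widehat{\mathscr R}(\Pi+Z)$. If $X\le nq$, both indicators equal one, so $H(\Pi)-H(\Pi+Z)\le0$. If $X>nq$, this difference equals $H(\Pi)$, and $f_t(\Pi+Z)\le\min\{e^{nI(q)},e^{n-tX}\}$. In that case, splitting the integral at $t=n/X$ and using $\ell(Z)\le X$ yields
$$\ell(Z)\int_0^\infty f_t(\Pi+Z)\,dt\le\frac{\ell(Z)}X\big(ne^{nI(q)}+1\big)\le(n+1)e^{nI(q)}.$$
Integrating the bound on $m'$ gives $m(u)\le m(0)\big(1+n(n+1)e^{nI(q)}\big)$, and $m(0)=\mathbb EH(\Pi)$. ∎

**Proof of Theorem 1.** Let $\gamma:=n/(n+1)$ and define
$$T(w,s):=\sup_{q\ge\widehat{\mathscr R}(w,s)}\frac{e^{nI_w(\widehat{\mathscr R}(w,s))-nI_w(q)}}{V_s(q)^\gamma},\qquad U(w,s):=\frac1{V_s(\widehat{\mathscr R}(w,s))^\gamma}.$$
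By right-continuity in $q$, the supremum can be taken over a countable set. Under the prior, $V_s(\widehat{\mathscr R}(w,s))$ is stochastically at least as large as a uniform variable on $[0,1]$. Hence, for every $s$,
$$\int U(w,s)\,d\mathbb Q_W(w)\le\int_0^1x^{-\gamma}dx=n+1.\tag{3}$$

Fix $w$. We first discretize $q$. For $j=0,\dots,n$, let
$$q_j:=\min\{q\ge0:nI(q)\le j\},\qquad H_j(s):=V_s(q_j)^{-\gamma}\mathbb 1\{\widehat{\mathscr R}(s)\le q_j\}\le U(s).$$
Given $q\ge\widehat{\mathscr R}(s)$, take $j=\lceil nI(q)\rceil$, so that $q_j\le q$ and $nI(q)\ge j-1$. If $\widehat{\mathscr R}(s)\le q_j$, then $V_s(q)^{-\gamma}\le H_j(s)$. Otherwise $nI(\widehat{\mathscr R}(s))\le j$. Therefore
$$T\le eU+e\sum_{j=0}^ne^{nI(\widehat{\mathscr R})-j}H_j.\tag{4}$$

Next we discretize $t$. Let $u_k:=\min\{t\ge0:n\Phi(t)\ge k\}$ for those $k\in\{0,\dots,n-1\}$ for which this set is non-empty. For any $t$, the choice $k=\lfloor n\Phi(t)\rfloor$ gives $u_k\le t$ and $f_t\le ef_{u_k}$. Thus
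$$e^{nI(\widehat{\mathscr R})}=\sup_tf_t\le e\sum_kf_{u_k}.$$

Since the loss is non-negative, $V_s(q_j)^{-\gamma}$ does not decrease when a sample is added. Lemma 2 and $nI(q_j)\le j$ then show that each summand in (4), evaluated at $\Pi$, has expectation at most $en(n+1)^2\,\mathbb EU(\Pi)$. Consequently,
$$\mathbb ET(w,\Pi)\le e^2(n+1)^4\,\mathbb EU(w,\Pi).$$

We integrate this over the prior and apply (3). The collection $\Pi$ has exactly $n$ samples with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, and on that event it is distributed as $S$. Hence
$$\mathbb E\int T(w,S)\,d\mathbb Q_W(w)\le\zeta(n).\tag{5}$$

By Markov's inequality, the integral in (5) is at most $\zeta(n)/\beta$ with probability at least $1-\beta$. On that event, the Donsker–Varadhan inequality gives
$$\mathbb E^S\log T(W,S)\le\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W)+\log\frac{\zeta(n)}\beta$$
for every posterior. Choosing $q=\widehat{\mathscr R}(W,S)+y$ in $T$ proves (i).

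For (ii), inequality (5) shows that $T(W,S)$ divided by the posterior density at $W$ has expectation at most $\zeta(n)$. Markov's inequality and the same choice of $q$ finish the proof. ∎

**Corollary 3 (Bounded second moment).** *Let $\ell\ge0$ and $\mathbb E\,\ell(w,Z)^2\le\sigma^2$ for all $w$. With probability at least $1-\beta$, all posteriors of finite relative entropy satisfy*
$$\mathbb E^S\mathrm{gen}(W,S)\le\inf_{\lambda>0}\bigg\{\frac{\mathrm D_{\rm loc}(\lambda\sigma^2)+\log\frac{\zeta(n)}\beta}{\lambda n}+\frac{\lambda\sigma^2}2\bigg\}.$$

**Proof.** Since $\Gamma_w'(t)\le\sigma^2t$, we have $(\Gamma_w^*)'(x)\ge x/\sigma^2$ for all $x<\mathscr R(w)$. Integrating over an interval of length $\lambda\sigma^2$ gives
$$\Delta(w,\lambda\sigma^2)\ge\lambda\,\mathrm{gen}(w,S)-\lambda^2\sigma^2/2.$$
Now apply Theorem 1(i). ∎

With the full relative entropy and a fixed $\lambda$, this is the bound of Rivasplata et al. (2020, Theorem 15), up to $\log\zeta(n)$. The corollary shows that, at parameter $\lambda$, one only needs to pay for hypotheses within the margin $\lambda\sigma^2$.

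## 3. The optimal local bound for general tail behaviors

Section 3.1 fixes the tail assumption. Section 3.2 turns Theorem 1 into a bound that depends only on this assumption and on the local dependency. Section 3.3 proves the matching lower bound.

### 3.1 Which tail behaviors are covered?

**Definition 4.** A non-negative loss has *envelope* $\psi$ if $\Gamma_w(\lambda)\le\psi(\lambda)$ for all $w$ and all $\lambda\in[0,b)$.

For non-negative losses, this covers the following assumptions.

- **Second moment.** The envelope $\sigma^2\lambda^2/2$ is equivalent to $\mathbb E\ell^2\le\sigma^2$.
- **Lower moments.** For $1<\alpha<2$, the condition $\mathbb E\ell^\alpha\le m$ (cf. Rodríguez-Gálvez et al., 2024b) gives the envelope $A_\alpha m\lambda^\alpha$, where $A_\alpha:=\max_{x>0}\varphi(x)/x^\alpha$.
- **Bounded CGF.** By (2), a loss with envelope $\psi$ has its CGF bounded by $\psi$. Conversely, a CGF bounded by $\psi$ and risks at most $p$ give the envelope $\psi+p^2\lambda^2/2$.

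### 3.2 From an envelope to the Poisson laws below it

Call a pair $(\nu,B)$ of positive numbers *admissible* if $\nu\varphi(\lambda B)\le\psi(\lambda)$ on $[0,b)$. The left side is the lower-tail CGF of $B$ times a Poisson$(\nu)$ variable. Its conjugate $J=J_{\nu,B}$ on $[0,\nu B]$ satisfies $J(0)=0$ and
$$J'(x)=-\frac1B\log\Big(1-\frac x{\nu B}\Big)\ge\frac x{\nu B^2}.\tag{6}$$

Given a function $h$ on $[0,\infty)$, call $g>0$ *feasible* if some admissible pair with $\nu B\ge g$ satisfies
$$J_{\nu,B}(g)-J_{\nu,B}(g-y)\le h(y)\quad\text{for all }y\in[0,g].\tag{7}$$
Let $G_\psi(h)$ be the supremum of the feasible values, or zero if there are none.

This functional is non-decreasing in $h$. Taking $y=g$ in (7) shows that $G_\psi(h)\le\psi_*^{-1}(\sup h)$ for $h\ge0$, so it never exceeds the Chernoff rate.

The next lemma explains why Poisson laws suffice. It is proved in Appendix A.1.

**Lemma 5.** *Let $X\ge0$ have a finite positive mean, let $\Gamma(\lambda):=\mathbb E\varphi(\lambda X)$, and fix $u>0$. There are $\nu,B>0$ such that $\nu\varphi(\lambda B)\le\Gamma(\lambda)$ for all $\lambda\ge0$, with equal values and derivatives at $\lambda=u$.*

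**Theorem 6 (Local Chernoff analogue).** *Let the loss have envelope $\psi$, and fix an algorithm with $\mathbb P_W^S\ll\mathbb Q_W$. With probability at least $1-\beta$ over $(S,W)$,*
$$\mathrm{gen}(W,S)\le G_\psi(h),\qquad\text{where }\ h(y):=\frac{\imath(W,y)+\log\frac{\zeta(n)}\beta}n.$$

**Proof.** Work on the event of Theorem 1(ii). There is nothing to prove if $\mathrm{gen}(W,S)\le0$. Otherwise, take any $0<g<\mathrm{gen}(W,S)$. Since $g<\mathscr R(W)$, some $u>0$ satisfies $\Gamma_W'(u)=g$.

The pair given by Lemma 5 is admissible. Its conjugate satisfies $J\ge\Gamma_W^*$ on $[0,g]$, with equality at $g$. For $y\in[0,g]$, the convexity of $\Gamma_W^*$ therefore gives
$$J(g)-J(g-y)\le\Gamma_W^*(g)-\Gamma_W^*(g-y)\le\Delta(W,y)\le h(y).$$
So $g$ is feasible. Let $g$ increase to $\mathrm{gen}(W,S)$. ∎

Using Theorem 1(i) instead, the same bound holds simultaneously for all point-mass posteriors on atoms of the prior.

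### 3.3 A matching lower bound

**Theorem 7 (Lower bound for every envelope and every curve).** *Let $n\ge1$ and $0<c<1/8$. Let $h:[0,\infty)\to[0,c]$ be non-decreasing, and let $g$ be feasible for $\psi$ and $h$. There is a learning problem with a finite class, a uniform prior, and a two-valued loss with envelope $\psi$ for which the following holds. With probability greater than $1/2$, the point mass at an empirical risk minimizer $W$ satisfies*
$$\mathrm{gen}(W,S)\ge(1-2c^{1/3})\,g\qquad\text{and}\qquad\imath(W,y)\le nh(y)+\log\zeta(n)\ \text{ for all }y\ge0.$$

**Proof.** Let $(\nu,B)$ witness (7), and write $J:=J_{\nu,B}$, $\varepsilon:=c^{1/3}$, and $\kappa:=1-2\varepsilon$.

*Step 1: a Bernoulli law with nearly the same increments.* Set
$$k:=\max\{1,\sqrt{\nu/\varepsilon}\},\qquad\nu':=\nu/k^2\le\varepsilon,\qquad B':=kB.$$
The ratio $\varphi(x)/x^2=\int_0^1(1-s)e^{-sx}ds$ is decreasing, so $(\nu',B')$ is admissible. Hence a loss distributed as $B'\cdot\mathrm{Ber}(\nu')$ has envelope $\psi$. The conjugate of its CGF is
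$$K(x)=\mathrm d(\nu'-x/B'\,\Vert\,\nu')\quad\text{on }[0,\nu'B'],$$
where $\mathrm d$ is the binary relative entropy. We put $K(x)=0$ for $x<0$.

The derivatives $J'$ and $K'$ are, respectively, the inverse functions of
$$x_0(t)=\nu B(1-e^{-tB})\qquad\text{and}\qquad x_1(t)=\frac{(1-\nu')\nu'B'(1-e^{-tB'})}{1-\nu'+\nu'e^{-tB'}}.$$
We claim that $x_1(t)\ge\kappa x_0(t)$ whenever $x_0(t)<g$.

If $k=1$, then $x_1\ge(1-\varepsilon)x_0$ and the claim follows. Suppose that $k>1$, and let $s:=1-e^{-tB}<g/(\nu B)$. By (6) and (7), we have $g^2/(2\nu B^2)\le J(g)\le c$. Thus $ks\le\sqrt{2c/\varepsilon}=\sqrt2\,\varepsilon$, and
$$1-e^{-tB'}=1-(1-s)^k\ge1-e^{-ks}\ge(1-\varepsilon)ks.$$
Since $\nu'B'=\nu B/k$, this gives $x_1(t)\ge(1-\varepsilon)^2x_0(t)$, which proves the claim.

It follows that $\kappa g\le\nu'B'$ and that $K'(\kappa x)\le J'(x)$ on $[0,g)$. For $0\le y\le\kappa g$, we obtain
$$K(\kappa g)-K(\kappa g-y)\le\int_0^yK'\big(\kappa(g-r)\big)\,dr\le J(g)-J(g-y)\le h(y).\tag{8}$$
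For larger $y$, the left side is constant and $h$ is non-decreasing. So the outer inequality holds for all $y\ge0$.

*Step 2: the problem.* Let $M:=\lceil6n(n+1)e^{nK(\kappa g)}\rceil$ and $\mathcal W:=\{1,\dots,M\}$. A sample $z$ is a vector of $M$ independent $\mathrm{Ber}(\nu')$ variables, and $\ell(w,z):=B'z_w$. All hypotheses have the same risk, and their generalization errors are independent. We have
$$\frac{e^{-nK(x)}}{en(n+1)}\le\mathbb P[\mathrm{gen}(w,S)\ge x]\le e^{-nK(x)}\qquad\text{for }0\le x\le\nu'B'.\tag{9}$$
The upper bound is Chernoff's inequality, and it also holds trivially for $x<0$.

For the lower bound, use the standard estimate $\mathbb P[\mathrm{Bin}(n,\nu')=j]\ge e^{-n\mathrm d(j/n\Vert\nu')}/(n+1)$ with $j=\lfloor n(\nu'-x/B')\rfloor$. Since $\nu'\le1/2$, we have $-\partial_r\mathrm d(r\Vert\nu')\le\log(1/r)$. The rounding therefore increases $n\,\mathrm d$ by at most $n\int_0^{1/n}\log(1/r)\,dr=\log(en)$.

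*Step 3: the two conclusions.* By (9), some hypothesis has generalization error at least $\kappa g$, except with probability at most $e^{-6/e}<1/4$. The empirical risk minimizer then has this property too.

Let $N(x)$ count the hypotheses with $\mathrm{gen}(w,S)\ge x$. There are $n+1$ possible values of the error. By Markov's inequality and a union bound, $N(x)\le4(n+1)\,\mathbb EN(x)$ for all $x$, with probability at least $3/4$. When both events occur, (8) and (9) give
$$M\,V_S\big(\widehat{\mathscr R}(W,S)+y\big)\le N(\kappa g-y)\le24(n+1)^3e^{nh(y)}.$$
Moreover, $M\le24(n+1)^3e^{nc}$. Hence
$$\imath(W,y)=\frac{\log M}{n+1}+\frac n{n+1}\log\Big(M\,V_S\big(\widehat{\mathscr R}(W,S)+y\big)\Big)\le nh(y)+c+\log\big(24(n+1)^3\big),$$
which is at most $nh(y)+\log\zeta(n)$. ∎

Theorems 6 and 7 immediately combine into the following characterization.

**Corollary 8.** *Let $h$ and $c$ be as in Theorem 7, and let $\beta\le1/2$. Let $g_n^\star$ be the infimum of the values $g\ge0$ such that*
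$$\mathbb P\big[\mathrm{gen}(W,S)>g\ \text{ and }\ \imath(W,y)\le nh(y)+\log\zeta(n)\text{ for all }y\big]\le\beta$$
*for every problem with envelope $\psi$, every prior, and every algorithm with $\mathbb P_W^S\ll\mathbb Q_W$. Then*
$$(1-2c^{1/3})\,G_\psi(h)\ \le\ g_n^\star\ \le\ G_\psi\Big(h+\frac1n\log\frac{\zeta(n)^2}\beta\Big).$$

The number $c$ plays the role of $\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W)/n$. The factor on the left therefore tends to one in the regime where (1) vanishes, uniformly in $\psi$ and $h$.

#### 3.3.1 Bounded second moment

For $\psi(\lambda)=\sigma^2\lambda^2/2$ and a non-decreasing $h\ge0$, the functional has the closed form
$$G_\psi(h)=g_0:=\inf_{y>0}\Big\{\frac y2+\frac{\sigma^2h(y)}y\Big\}.\tag{10}$$

Indeed, the admissible pairs are those with $\nu B^2\le\sigma^2$. By (6), a feasible $g$ satisfies $gy-y^2/2\le\sigma^2h(y)$ for $y\le g$. This extends to $y>g$, where the left side decreases. Hence $g\le g_0$.

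Conversely, fix $0<g<g_0$, take $\nu B^2=\sigma^2$, and let $B\to0$. Eventually $J'(x)\le(x+g_0-g)/\sigma^2$ on $[0,g]$. The left side of (7) is then at most $(g_0y-y^2/2)/\sigma^2\le h(y)$, so $g$ is feasible.

Substituting $y=\lambda\sigma^2$ in (10) gives the expression in Corollary 3, which is therefore optimal for every curve. For a curve of constant slope $t$, the optimal value is $\sigma^2t$. Using only the margin $y=g$, as a shell bound does, gives $2\sigma^2t$.

#### 3.3.2 Infinite variance

In the quadratic case, the optimal bound amounts to
$$\psi_*\big(\mathrm{gen}(W,S)\big)-\psi_*\big(\mathrm{gen}(W,S)-y\big)\le\frac{\imath(W,y)}n+o(1)\quad\text{for all }y\ge0.\tag{11}$$
In view of (1), one might expect this for every envelope. It fails for every power envelope with exponent between one and two.

**Proposition 9.** *Let $1<\alpha<2$ and $\psi(\lambda)=A_\alpha m\lambda^\alpha$ on $[0,\infty)$. For $t>0$, define*
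$$\rho_\alpha:=\frac{\max_{x>0}x^{1-\alpha}(1-e^{-x})}{\alpha A_\alpha},\qquad g_t:=\rho_\alpha\psi'(t),\qquad h_t(y):=t\min\{y,g_t\}.$$
*Then $G_\psi(h_t)=g_t$ and $\rho_\alpha>1$. Consequently, (11) cannot be guaranteed with probability $1/2$ for non-negative losses with $\mathbb E\ell^\alpha\le m$.*

**Proof.** The admissible pairs are those with $\nu B^\alpha\le m$. Letting $y\downarrow0$ in (7) gives $J'(g)\le t$, that is,
$$g\le\nu B(1-e^{-tB})\le mt^{\alpha-1}(tB)^{1-\alpha}(1-e^{-tB})\le g_t.$$
The pair that attains equality in the last two steps has $J'\le t$ on $[0,g_t]$. Hence $g_t$ is feasible.

If $\rho_\alpha\le1$, then $\varphi'(x)\le\alpha A_\alpha x^{\alpha-1}$ for all $x>0$, with strict inequality near zero. Integration gives $\varphi(x)<A_\alpha x^\alpha$ for all $x>0$. This contradicts the fact that the maximum defining $A_\alpha$ is attained.

Finally, fix $t$ so small that $c:=tg_t$ satisfies $(1-2c^{1/3})\rho_\alpha>1$. For every $n$, Theorem 7 provides a problem with $\mathbb E\ell^\alpha=k^{\alpha-2}\nu B^\alpha\le m$. With probability greater than $1/2$, this problem has
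$$\mathrm{gen}(W,S)\ge g':=(1-2c^{1/3})g_t>\psi'(t)\qquad\text{and}\qquad\imath(W,y)/n\le ty+o(1).$$
At $y=g'-\psi'(t)$, strict convexity of $\psi_*$ makes the left side of (11) exceed $ty$ by a positive constant. ∎

Numerically, $\rho_{3/2}\approx1.06$.

When the envelope allows infinite variance, the difference between the raw and the centered CGF is negligible. The proof is in Appendix A.2.

**Proposition 10.** *Suppose that $\psi(\lambda)/\lambda^2\to\infty$ as $\lambda\downarrow0$. Fix $p>0$ and let $\tilde\psi(\lambda):=\psi(\lambda)+p^2\lambda^2/2$. For every $\kappa\in(0,1)$, there is $c_0>0$ such that $G_\psi(h)\ge\kappa\,G_{\tilde\psi}(h)$ whenever $0\le h\le c_0$.*

For such a $\psi$, consider non-negative losses with risks at most $p$ under the original CGF assumption of (1). Theorem 6 applies to them with $\tilde\psi$. The problems of Theorem 7 belong to this class for small $c$, because $\varphi(x)\ge x-1$ bounds their risk by $\nu'B'\le\psi_*^{-1}(c^{1/3})$. Thus $G_\psi$ is the optimal leading-order bound under that assumption as well.

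#### 3.3.3 Related work

The closest precedent for the increments in Theorem 1 is due to Chatterjee et al. (2013). They consider centered Gaussian fields with variances at most $\sigma^2$ and expected maximum $g\gg\sigma$. Their Theorem 1.1 implies that at least $\exp\big((1-o(1))(1-a^2)g^2/2\sigma^2\big)$ points exceed $ag$, for fixed $a\in(0,1)$. This is the parabola behind (10). Their proof uses a Gaussian decomposition of the field, and Proposition 9 shows that the corresponding formula fails for heavier tails.

Several of our tools come from elsewhere:

- Controlling a ratio through a monotone denominator resembles the positive dependence argument of Benjamini and Yekutieli (2001).
- Single-draw bounds appear in Blanchard and Fleuret (2007) and Catoni (2007).
- Rounding exponents to integers follows Rodríguez-Gálvez et al. (2024a).
- Lemma 5 is a quadrature argument for Chebyshev systems (Karlin and Studden, 1966).
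- The problem in Theorem 7 is a Bernoulli version of the random energy model (Derrida, 1981).

#### 3.3.4 Implications for the choice of the posterior

Gibbs posteriors minimize the certificate (1). The local bounds can certify a hypothesis that is missed at every temperature.

**Proposition 11.** *Fix $\varepsilon\in(0,1/2)$ and $\beta\in(0,1)$. For every $n$, there is a problem with losses in $[0,1]$ in which Corollary 3 certifies a risk of $\varepsilon+O(\sqrt{\log n/n})$. With probability at least $1-e^{-n}$, every posterior proportional to $\mathbb Q_W(w)e^{-nt\widehat{\mathscr R}(w,S)}$, $t\ge0$, has population risk at least $\frac12(1-(2/e)^n)$.*

**Proof.** The class consists of:

- $n2^n$ hypotheses whose losses are independent fair coins, each of weight $1$;
- a hypothesis $w_\star$ of constant loss $\varepsilon$ and weight $2^n$;
- a hypothesis $w_0$ of constant loss $1/2$ and weight $e^{n/\varepsilon}$.

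The prior is proportional to these weights. We have $\mathbb Q_W(w_\star)\ge e^{-n/\varepsilon}$, and $V_S(q)\le(n+1)\mathbb Q_W(w_\star)$ for $q<1/2$. The point mass at $w_\star$ therefore has $\mathrm D_{\rm loc}(y)\le1/\varepsilon+\log(n+1)$ for $y<1/2-\varepsilon$. Apply Corollary 3 with $\sigma=1$ and $\lambda=\sqrt{\log n/n}$.

With probability at least $1-e^{-n}$, some coin has zero empirical risk, and hence unnormalized Gibbs weight $1$. If $t\ge1/\varepsilon$, the unnormalized weight of $w_\star$ is at most $(2/e)^n$. If $t\le1/\varepsilon$, it is at most $2^n$, while that of $w_0$ is at least $e^n$. In both cases $w_\star$ has posterior mass at most $(2/e)^n$. All other hypotheses have risk $1/2$. ∎

## 4. Losses of both signs

For subgamma losses with variance parameter $\sigma^2$ and unit scale, (1) reads $\sqrt{2\sigma^2c}+c+o(1)$ when the relative entropy is $cn+o(n)$. A single large negative loss can realize the linear term without producing any nearby competitors.

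**Proposition 12.** *Fix $c,\sigma>0$. For all large $n$, there is a problem with a uniform prior, $\log|\mathcal W|=cn+o(1)$, and $\Lambda_w(\lambda)\le\sigma^2\lambda^2/2$ for $|\lambda|\le1$, with the following property. With probability tending to one, the empirical risk minimizer satisfies*
$$\mathrm{gen}(W,S)=c-o(1)\qquad\text{and}\qquad\sup_{y<c}\imath(W,y)=O(\log n).$$

**Proof.** Let $M:=\lceil e^{cn}\rceil$ and $\nu:=\frac12\sigma^2e^{-cn}$. A sample is a vector of $M$ independent $\mathrm{Ber}(\nu)$ variables, and $\ell(w,z):=cn(\nu-z_w)$. All risks are zero, and for $|\lambda|\le1$,
$$\Lambda_w(\lambda)\le\nu(e^{\lambda cn}-1-\lambda cn)\le\lambda^2\nu e^{cn}=\sigma^2\lambda^2/2.$$

The number of ones in the training set is binomial with mean asymptotic to $n\sigma^2/2$. It therefore lies in $[1,n^2]$ with probability tending to one. The probability that some hypothesis receives two ones is at most $Mn^2\nu^2\to0$.

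Outside these exceptions, the minimal empirical risk is $cn\nu-c$ and at most $n^2$ hypotheses attain it. All others are worse by exactly $c$. Hence $\imath(W,y)\le\frac{\log M}{n+1}+2\log n$ for $y<c$. ∎

These losses have second moment at most $\sigma^2$. If Corollary 3 applied to them, it would give an error of $O(\sqrt{\log n/n})$. Non-negativity therefore cannot be replaced by a bounded CGF.

## 5. Conclusion

For non-negative losses, the relative entropy in the PAC-Bayes Chernoff analogue can be replaced by a curve of local dependencies (Theorem 1). The best bound that follows from an upper bound on this curve and a tail envelope is $G_\psi$, to the accuracy stated in Corollary 8. It has a closed form under a second moment assumption. For heavier tails, it differs at leading order from the formula suggested by $\psi_*$.

The characterization has limits. For a general envelope, Theorem 6 concerns a single draw or a point mass, whereas Theorem 1(i) and Corollary 3 cover posterior averages. The exact answer is not determined here when the relative entropy is of order $n$, or when only the centered variance is bounded and the squared risk is comparable to it. We have not optimized $\zeta(n)$. Finally, evaluating the bounds requires an upper bound on $V_S$, which may be hard to compute for large models.

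## Appendix A. Details of Section 3

### A.1 Proof of Lemma 5

Let $F_1(x):=\varphi(ux)$ and $F_2(x):=x(1-e^{-ux})$, so that $\Gamma(u)=\mathbb EF_1(X)$ and $\Gamma'(u)=\mathbb EF_2(X)$. Both functions vanish at zero and are positive on $(0,\infty)$.

The ratio $\mathbb EF_2(X)/\mathbb EF_1(X)$ is a weighted average of the continuous function $F_2/F_1$ on $(0,\infty)$. It thus equals $F_2(B)/F_1(B)$ for some $B>0$. With $\nu:=\mathbb EF_1(X)/F_1(B)$, we obtain
$$\nu F_i(B)=\mathbb EF_i(X),\qquad i=1,2.$$
These are the two required equalities at $u$.

Fix $\lambda>0$ with $\lambda\ne u$, and consider
$$R(x):=\varphi(\lambda x)-c_1F_1(x)-c_2F_2(x).$$
All three terms have a double zero at $0$. By Rolle's theorem, a function with double zeros at $0$ and $B$ has a second derivative that vanishes at two points of $(0,B)$.

We can choose $c_1,c_2$ so that $R(B)=R'(B)=0$. To see this, take a solution of the homogeneous system. The affine function
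$$e^{ux}(c_1F_1+c_2F_2)''(x)=c_1u^2+c_2(2u-u^2x)$$
then has two zeros, which forces $c_1=c_2=0$. So the system is invertible.

For this choice, $e^{ux}R''(x)$ equals $\lambda^2e^{(u-\lambda)x}$ plus an affine function, so it is strictly convex. It vanishes at two points $0<x_1<x_2<B$, is negative between them, and is positive elsewhere.

Thus $R$ is convex on $[0,x_1]$ and on $[x_2,\infty)$. Its double zeros make it non-negative on both intervals. On $[x_1,x_2]$, it is concave with non-negative endpoint values. Hence $R\ge0$ on $[0,\infty)$, and
$$\Gamma(\lambda)\ge c_1\mathbb EF_1(X)+c_2\mathbb EF_2(X)=\nu\big(c_1F_1(B)+c_2F_2(B)\big)=\nu\varphi(\lambda B).\qquad∎$$

### A.2 Proof of Proposition 10

Write $\kappa=(1-\delta)/(1+\delta)$. Choose $\lambda_0\in(0,b)$ with $\tilde\psi\le(1+\delta)\psi$ on $[0,\lambda_0]$, and let $B_0:=1/(\delta\lambda_0)$. Let $g$ be feasible for $\tilde\psi$ and $h$, with witness $(\nu,B)$. We use the fact that $\psi(\lambda)/\lambda$ is non-decreasing.

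*Case $B\ge B_0$.* Here $\varphi(\lambda_0B)\ge(1-\delta)\lambda_0B$. For $\lambda_0\le\lambda<b$, it follows that
$$\nu\varphi(\lambda B)\le\nu\lambda B\le\frac\lambda{\lambda_0}\cdot\frac{\nu\varphi(\lambda_0B)}{1-\delta}\le\frac{\psi(\lambda)}\kappa.$$
The outer inequality also holds on $[0,\lambda_0]$, so $(\kappa\nu,B)$ is admissible for $\psi$. Since $J'_{\kappa\nu,B}(\kappa x)=J'_{\nu,B}(x)$, the computation in (8) shows that $\kappa g$ is feasible for $\psi$.

*Case $B<B_0$.* Since $\varphi(x)/x^2$ decreases,
$$\nu B^2\le v:=B_0^2\,\tilde\psi(\lambda_0)/\varphi(\lambda_0B_0).$$
By (6) and (7), we have $J'_{\nu,B}(x)\ge x/v$ and $g\le\sqrt{2vc_0}$.

Choose $\lambda_1\in(0,b)$ with $\psi(\lambda)\ge2v\lambda^2$ on $[0,\lambda_1]$, and set $c_0:=v\lambda_1^2/2$. Then $g\le v\lambda_1$.

The pair $(\nu_1,B_1):=(2v\lambda_1^2,1/\lambda_1)$ is admissible for $\psi$. This follows from $\varphi(x)\le x^2/2$ when $\lambda\le\lambda_1$, and from $\varphi(x)\le x$ otherwise. Since $-\log(1-a)\le2a$ on $[0,1/2]$, we have
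$$J'_{\nu_1,B_1}(x)\le x/v\le J'_{\nu,B}(x)\quad\text{on }[0,g).$$
Hence $g$ itself is feasible for $\psi$. ∎
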